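# Estimating the integrated square of an image with edges: sharp rates beyond the wavelet maxisets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $\int f^2$ in white noise on $[0,1]^d$ when $f$ is piecewise $C^\alpha$ and has $M$ edges. The edges are graphs of $C^\beta$ functions, $\beta\ge1$, and may touch or cross. The class is known. When $M\ge2$ and all jumps are upward along one axis and bounded away from zero, we find the minimax risk up to constants. The edges contribute a new exponent, and the parametric rate is attainable if and only if $\alpha\ge d/4$ and $\beta\ge d(d-1)/(d+2)$. The same condition on $\beta$ governs the volume of the symmetric difference of two unknown shapes. When jumps are unrestricted and $M\ge2\lceil(d-1)/8\rceil+2$, we find the minimax exponent. For $d\ge3$ the critical regularity of the edges is then $\beta=d-1$.

*Key words and phrases:* Boundary fragments, maxiset theory, minimax theory, piecewise smooth images, quadratic functional.

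## 1. Introduction.

This paper concerns the estimation of $\theta(f)=\int f^2$ from the observation

$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in[0,1]^d,\quad d\ge2, \tag{1.1}$$

where $W$ is white noise and $\epsilon\to0$. We say that a procedure has *exponent* $r$ if its quadratic risk is of order $\epsilon^{2r}$. The parametric exponent is $1$.

For functions of smoothness $\alpha$, the best exponent is $\min(1,r_S)$, where $r_S=8\alpha/(4\alpha+d)$; see Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Cai and Low (2005) showed that thresholding is needed on sparse Besov balls, and Collier, Comminges and Tsybakov (2017) treated sparse vectors. Rivoirard and Tribouley (2008) asked on which functions each wavelet procedure reaches a prescribed rate. These sets, the maxisets, turned out to be Besov and weak Besov spaces.

In several dimensions the standard sparse object is an image with edges, and here these spaces are too small. In the Haar basis, a single flat edge lies outside all of them once the exponent exceeds $r_W=4/(d+2)$ (Property 1). One may instead estimate the image and make a linear correction. The error is then the squared denoising error, to which $C^\beta$ edges contribute the exponent $r_D=2\beta/(\beta+d-1)$ (Korostelev and Tsybakov (1993)). This raises three questions.

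- How well can $\int f^2$ be estimated when $f$ has edges?
- When is the parametric rate attainable?
- Can anything beat both the quadratic procedure and denoising?

The answers depend on whether jumps can cancel. Suppose that there are at least two edges, and that all jumps are upward along one axis and bounded below. Theorem 1 shows that the minimax exponent is $\min(1,r_S,r_*)$, where

$$r_*=\frac{2\beta}{\beta+d-1}+\frac{2(d-1)}{(d+2)(\beta+d-1)}>\max(r_W,r_D).$$

Suppose instead that jumps are unrestricted and that there are enough edges (four suffice for $d\le9$). Theorem 2 shows that the exponent falls to $\min(1,r_S,\max(r_W,r_D))$. In both theorems $\beta\ge1$ and the class is known.

Earlier work on edges deals with their recovery (Korostelev and Tsybakov (1993), Donoho (1999), Kim and Ohn (2026)), with tests about a contour (Gayraud and Tsybakov (2002)), and with the detection of thin structures (Arias-Castro, Donoho and Huo (2006), Arias-Castro, Candès and Durand (2011)). Recent general results on testing, such as those of Jia and Polyanskiy (2025), assume orthosymmetry, which our classes lack. To our knowledge the rates for $\int f^2$ on these classes were unknown.

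Several of our tools are borrowed.

- Local polynomial edges are the surflets of Chandrasekaran, Wakin, Baron and Baraniuk (2009).
- A pilot step followed by a second-order statistic appears in Robins, Li, Tchetgen and van der Vaart (2008).
- Maximizing over projection estimators is due to Laurent and Massart (2000).
- The lower bounds use chi-square mixtures (Ingster and Suslina (2003)) and moment matching (Lepski, Nemirovski and Spokoiny (1999)). Our random surfaces play the role of the random paths of Arias-Castro, Candès, Helgason and Zeitouni (2008).

There are two main new ingredients. The procedure examines each candidate edge at a resolution that depends on its plausibility. The lower bounds show that randomizing the position and slope of an edge spreads its fine structure over a full $d$-dimensional range of frequencies.

Section 2 sets the problem, Section 3 defines the classes and Section 4 the procedures. The results are stated in Section 5 and compared with known rates in Section 6. Sections 7 to 9 contain the proofs.

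## 2. Model and problem.

We write $x=(z,y)$ with $z\in[0,1]^{d-1}$, and we fix $\alpha>0$, $\beta\ge1$, $R\ge1$ and an integer $M\ge1$. Constants $c,C$ may depend on $(d,\alpha,\beta,R,M)$, and $\epsilon$ is small. The minimax risk over a class $\mathcal F$ is

$$\mathcal R_\epsilon(\mathcal F)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E(\hat\theta-\theta)^2 .$$

**Definition 1.** *The maxiset of radius $R'$ of a procedure $\hat\theta$ for the rate $\rho_\epsilon$ is the set of $f\in\mathbb L_2$ with $\sup_\epsilon\rho_\epsilon^{-1}\mathbb E(\hat\theta-\theta)^2\le R'^2$.*

Thus a class lies in a maxiset of finite radius of some procedure exactly when its minimax risk is $O(\rho_\epsilon)$.

## 3. Function spaces.

### 3.1. Definitions.

Let $\|g\|_\alpha$ be the Hölder norm. It is the maximum of the sup norms of the derivatives of order less than $\alpha$, and of the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. A *fragment* is a set $\{x: x_i>\gamma((x_l)_{l\ne i})\}$, with $1\le i\le d$ and $\|\gamma\|_\beta\le R$.

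**Definition 2.** *The class $\mathcal C_M(R)$ consists of the functions*

$$f=g_0+\sum_{m=1}^Mg_m1_{G_m},\qquad \|g_m\|_\alpha\le R,\quad G_m\text{ a fragment}.$$

*The subclass $\mathcal C_M^+(R)$ is obtained by requiring, for $m\ge1$, that $G_m=\{y>\gamma_m(z)\}$ with $1/4\le\gamma_m\le3/4$, and that $g_m\ge1$.*

The edges need not be separated. The union of the classes $\mathcal C_M(R)$ over $M$ and $R$ is a linear space. By a partition of unity, it contains the images with finitely many closed $C^\beta$ contours inside the cube when $\beta>1$.

Let $U_h$ be the space of piecewise polynomials of degree less than $\alpha$ on the regular grid of mesh $h$. It has dimension at most $Ch^{-d}$ and approximates each $g_m$ uniformly within $Ch^\alpha$. An edge meets at most $Ch^{1-d}$ cubes, so

$$\operatorname{dist}(f,U_h)^2\le C(h^{2\alpha}+h),\qquad f\in\mathcal C_M(R). \tag{3.1}$$

Put $\kappa=(d-1)/\beta$. For the volume of the symmetric difference, the fragments have $u$-nets of cardinality at most $\exp(Cu^{-\kappa})$ (Kolmogorov and Tikhomirov (1959)).

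### 3.2. Links with the weak Besov spaces.

Let $(c_{jk})$ be the isotropic Haar coefficients of $f$, and let $0<r\le1$ and $0<a\le2-r$. The $d$-dimensional versions of the maxisets of Rivoirard and Tribouley (2008) are defined by

$$\sup_{0<\lambda\le1}\lambda^{-r}\sum_{j:\,2^{jd}\ge\lambda^{-2a}}\sum_kc_{jk}^2\,I_{jk}<\infty. \tag{3.2}$$

Here $I_{jk}=1$ for the quadratic procedure, $I_{jk}=1\{|c_{jk}|\le\lambda\sqrt j\}$ for local thresholding, and $I_{jk}=1\{\sum_kc_{jk}^2\le\lambda^22^{jd/2}\sqrt j\}$ for global thresholding.

**Property 1.** *If $r>r_W$, the function $1\{y>1/3\}$ satisfies none of the three conditions (3.2).*

### 3.3. Local polynomial edges.

Let $H=2^{-J}$ and $H_j=2^{-j}$. Let $Q\subset[0,1]^{d-1}$ be a dyadic cube of side $H$ and center $z_Q$, and let $Q_j$ be its ancestor of side $H_j$. Denote by $\mathcal P_Q$ the set of polynomials

$$P(z)=\sum_{|k|<\beta}a_k(z-z_Q)^k,\qquad a_k\in H^{\beta-|k|}\mathbb Z,\quad|a_k|\le R+1.$$

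It has at most $CH^{-p}$ elements, where $p=\sum_{|k|<\beta}(\beta-|k|)$.

**Property 2.** *There is a constant $A$ such that the following holds whenever $\|\gamma\|_\beta\le R$.*

*(i) Some $P_\gamma\in\mathcal P_Q$ satisfies $|\gamma-P_\gamma|\le AH_j^\beta$ on $Q_j$ for every $j\le J$, and $\gamma-P_\gamma$ is $AH^{\beta-1}$-Lipschitz on $Q$.*

*(ii) For fixed $c>0$, at most $C(H_j/H)^p$ elements of $\mathcal P_Q$ satisfy $|\gamma-P|\le(A+1)H_j^\beta$ on a fraction $c$ of $Q_j$.*

## 4. Procedures of estimation.

Let $\Pi_V$ be the orthogonal projection on a finite-dimensional space $V$. For an observation $Y$ with noise level $\sigma$, put $S_V(Y)=\|\Pi_VY\|^2-\sigma^2\dim V$. Then

$$\mathbb E(S_V-\theta)^2=\operatorname{dist}(f,V)^4+4\sigma^2\|\Pi_Vf\|^2+2\sigma^4\dim V. \tag{4.1}$$

### 4.1. The quadratic procedure.

Let $\hat\theta^Q=S_{U_h}(Y)$ with $h\asymp\epsilon^{4/(d+4\min(\alpha,1/2))}$. By (3.1) and (4.1), on $\mathcal C_M(R)$,

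$$\mathbb E(\hat\theta^Q-\theta)^2\le C\epsilon^{2\min(1,r_S,r_W)}. \tag{4.2}$$

### 4.2. The graded procedure.

This procedure is designed for $\mathcal C_M^+(R)$. Adding and subtracting an auxiliary white noise of level $\epsilon$ gives two independent observations $Y^{(1)},Y^{(2)}$ of level $\sqrt2\,\epsilon$. Choose dyadic numbers $H$ and $h\le H$, and define $K,\tau,t$, as follows:

$$H\asymp\epsilon^{2/(\beta+d-1)},\quad h\asymp\min\big(H,\epsilon^{4/(4\alpha+d)}\big),\quad K=H^{1-d},\quad\tau=K^{-1/(d+2)},\quad t=H^\beta\tau.$$

Note that $t\asymp\epsilon^{r_*}$ and $\epsilon^2(K\tau^{-d})^{1/2}\asymp t$.

Fix a level $j_0$, independent of $\epsilon$, with two properties. First, $(A+1)H_{j_0}^\beta\le1/8$. Second, a function with $\|g\|_\alpha\le R$ varies by at most $1/(8(M+1))$ over a distance $2(A+1)H_{j_0}^\beta$.

A *candidate* is a pair $(Q,P)$ such that $P\in\mathcal P_Q$ and $1/8\le P\le7/8$ on $Q_{j_0}$. For $j_0\le j\le J$, we measure the jump across it by

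$$T_j=H_j^{1-d-\beta}\int\big(1_{E_j^+}-1_{E_j^-}\big)\,dY^{(1)},\qquad E_j^\pm=\Big\{z\in Q_j,\ A<\pm\frac{y-P(z)}{H_j^\beta}<A+1\Big\}.$$

The variance of $T_j$ is $\sigma_j^2=4\epsilon^2H_j^{1-d-\beta}$. The *grade* of the candidate is

$$w(Q,P)=\exp\Big(\max_{j_0\le j\le J}\frac{(3/4-T_j)_+}{\sigma_j}\Big)\ge1 .$$

A small grade indicates a plausible edge. We retain the candidates with $\tau w\le1$. For each of them, let $k=\lceil1/(\tau w)\rceil$, and cut the plate

$$\{z\in Q,\ |y-P(z)|\le AH^\beta\}$$

into $k^d$ equal boxes in the coordinates $(z,y-P(z))$.

Let $\hat V$ be spanned by $U_h$ and, for every retained candidate, by the indicators of its boxes and the functions $\varphi\,1\{z\in Q,\ y>P(z)+AH^\beta\}$, $\varphi\in U_h$. The graded procedure is $\hat\theta^{G}=S_{\hat V}(Y^{(2)})$.

### 4.3. The chained procedure.

This procedure is designed for $\mathcal C_M(R)$. Here let $t=\epsilon^{\min(r_S,r_D)}$, and let $u_k=2^{-k}$ for $0\le k\le k^*=\lceil\log_2(1/t)\rceil$. Let $\mathcal G_k$ be a $u_k$-net of the fragments as in Section 3.1. Let $U^{(k)}$ be the space $U_h$ with $1/h=\lceil(u_k/t)^{1/(2\alpha)}\rceil$.

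A *chain* is a family $\Gamma=(G_{m,k})$, $1\le m\le M$, with $G_{m,k}\in\mathcal G_k$. With $G_{m,-1}=\emptyset$, put

$$V_k(\Gamma)=U^{(0)}+\sum_{l\le k}\sum_{m=1}^MU^{(l)}\cdot\big(1_{G_{m,l}}-1_{G_{m,l-1}}\big).$$

The chained procedure is $\hat\theta^C=\max_\Gamma S_{V_{k^*}(\Gamma)}(Y)$.

## 5. Main results.

### 5.1. Edges with a common orientation.

**Theorem 1.** *Let $d\ge2$, $\alpha>0$, $\beta\ge1$ and $M\ge2$. Then*

$$\mathcal R_\epsilon(\mathcal C_M^+(R))\asymp\epsilon^{2\min(1,r_S,r_*)}.$$

*The rate is achieved by $\hat\theta^G$ if $d\ge3$ and $\alpha\ge1/2$, and by $\hat\theta^Q$ otherwise. The upper bound also holds for $M=1$.*

The exponent can be read as follows. In each of $K$ columns, the edges can be located within a height $H^\beta$. After rescaling, what remains in a column is a $d$-dimensional quadratic problem. Pooling the columns gains the factor $K^{-1/(d+2)}$.

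### 5.2. Edges with arbitrary jumps.

**Theorem 2.** *Let $d\ge2$, $\alpha>0$, $\beta\ge1$ and $r=\min(r_S,\max(r_W,r_D))$. For every $M$,*

$$\mathcal R_\epsilon(\mathcal C_M(R))\le C\big(\epsilon^2+\epsilon^{2r}|\log\epsilon|^4\big).$$

*This bound is achieved by $\hat\theta^C$ if $r_D\ge r_W$, and by $\hat\theta^Q$ otherwise. If $M\ge M_d:=2\lceil(d-1)/8\rceil+2$, then for every $\eta>0$,*

$$\mathcal R_\epsilon(\mathcal C_M(R))\ge c_\eta\big(\epsilon^2+\epsilon^{2r+\eta}\big).$$

### 5.3. The distance between two shapes.

**Theorem 3.** *Let $d\ge2$ and $\beta\ge1$. Let $G_\pm=\{y>\gamma_\pm(z)\}$, where $\|\gamma_\pm\|_\beta\le R$ and $1/4\le\gamma_\pm\le3/4$. Suppose that $1_{G_+}$ and $1_{G_-}$ are observed in independent white noises of level $\epsilon$. The minimax quadratic risk for the volume $D=|G_+\triangle G_-|$ lies between $c\,\epsilon^{2r_*}$ and $C\epsilon^{2\min(1,r_*)}$.*

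**Remark 1.** The lower bound of Theorem 1 needs two edges. With one edge and constant gray levels $a$ and $b$, we have $\theta=(a+b)\int f-ab$, which is estimable at the parametric rate in every dimension. We do not determine the sharp rate for one edge with smooth gray levels, nor on $\mathcal C_M(R)$ for $M<M_d$. Adaptation to $(\alpha,\beta)$ is not treated.

## 6. Connections with known rates.

We have

$$r_*=2-\frac{2(d^2-1)}{(d+2)(\beta+d-1)}.$$

This increases with $\beta$, and at $\beta=1$ it equals $(4d+2)/(d(d+2))>r_W$. Moreover, $r_*\ge1$ exactly when $\beta\ge d(d-1)/(d+2)$.

**Result 1.** *Let $\beta\ge1$ and $M\ge2$. Some procedure has $\mathcal C_M^+(R)$ in a maxiset of finite radius for the rate $\epsilon^2$ if and only if $\alpha\ge d/4$ and $\beta\ge d(d-1)/(d+2)$. In Theorem 3, the rate $\epsilon^2$ is attainable if and only if the second condition holds.*

For example, take $C^2$ edges and $\alpha\ge d/4$. Then $r_W\ge1$ only for $d=2$, and $r_D\ge1$ only for $d\le3$. The parametric rate is in fact attainable exactly for $d\le4$. For $d=5$, the exponents $r_W,r_D,r_*$ are $4/7$, $2/3$ and $6/7$.

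**Result 2.** *Let $d\ge3$, $\beta\ge1$ and $M\ge M_d$. On $\mathcal C_M(R)$ the parametric rate is attainable if $\alpha>d/4$ and $\beta>d-1$. It is not attainable if $\alpha<d/4$ or $\beta<d-1$.*

In this setting the quadratic procedure has the optimal exponent when $\beta\le2-2/d$. The chained procedure has it when $\beta\ge2-2/d$.

## 7. Proofs for the results on function spaces.

### 7.1. Proof of Property 1.

At level $j$ the function has $2^{j(d-1)}$ nonzero coefficients, each of modulus $2^{-jd/2}/3$. The level energy is therefore $2^{-j}/9$.

The local indicator equals one when $2^{jd}\ge\lambda^{-2}$. The global one equals one when $2^j\ge\lambda^{-4/(d+2)}$. Since $\max(a,1)\le2-r$, each sum in (3.2) is at least $c\lambda^s$, where $s=\max(2(2-r)/d,\,r_W)$. If $r>r_W$, then $s<r$.

### 7.2. Proof of Property 2.

For (i), round the Taylor coefficients of $\gamma$ at $z_Q$. The Taylor remainder on $Q_j$ is $O(H_j^\beta)$. The rounding error is at most $C\sum_kH^{\beta-|k|}H_j^{|k|}\le CH_j^\beta$. The same computation for first derivatives gives the Lipschitz bound, which is immediate when $\beta=1$.

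For (ii), we have $|P-P_\gamma|\le(2A+1)H_j^\beta$ on a fraction $c$ of $Q_j$. The supremum of a polynomial of bounded degree on a cube is at most a constant times its supremum on any subset of relative measure $c$ (Brudnyi and Ganzburg (1973)). Hence the $k$th coefficients of $P$ and $P_\gamma$ differ by at most $CH_j^{\beta-|k|}$. Counting lattice points gives the claim.

## 8. Proofs for the results on the statistical procedures.

### 8.1. A preliminary result on the grades.

Let $f\in\mathcal C_M^+(R)$ and fix $Q$. Write $P_m=P_{\gamma_m}$. By the choice of $j_0$, each $(Q,P_m)$ is a candidate.

**Proposition 1.** *For every $q\ge1$ and every $m$,*

$$\mathbb E\,w(Q,P_m)^q\le C_q,\qquad\sum_P\mathbb E\,w(Q,P)^{-1}\le C,$$

*where the sum runs over the candidates $(Q,P)$.*

*Proof.* The mean of $T_j$ is the average of $f(z,P+u)-f(z,P-u)$ over $z\in Q_j$ and $AH_j^\beta<u<(A+1)H_j^\beta$. Up to an error of at most $1/8$, this difference equals

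$$\sum_{m\ge1}g_m(z,P+u)\,1\{P-u\le\gamma_m<P+u\}. \tag{8.1}$$

Also $1/\sigma_j\ge c\,2^{J-j}$, because $\beta+d-1\ge2$.

For $P=P_m$, all terms of (8.1) are nonnegative and the $m$th is at least $1$. So $\mathbb ET_j\ge7/8$ for every $j$, and

$$\mathbb Ew^q\le1+\sum_j\exp\Big(\frac{q^2}2-\frac q{8\sigma_j}\Big)\le C_q .$$

Now suppose that $\mathbb ET_j>1/2$ for some $P$. By (8.1), some edge lies within $(A+1)H_j^\beta$ of $P$ on a fraction $3/(8MR)$ of $Q_j$. By Property 2(ii), at most $C2^{p(J-j)}$ candidates have this property.

In particular, only boundedly many candidates have $\mathbb ET_j>1/2$ at all levels. For any other candidate, let $j$ be the smallest level with $\mathbb ET_j\le1/2$. Then

$$\mathbb Ew^{-1}\le\mathbb E\exp\Big(\frac{T_j-3/4}{\sigma_j}\Big)\le\exp\Big(\frac12-\frac1{4\sigma_j}\Big).$$

At most $C2^{p(J-j)}$ candidates give a particular value of $j$. For $j>j_0$ this follows from the count at level $j-1$, and for $j=j_0$ from the size of $\mathcal P_Q$. The series $\sum_{i\ge0}2^{pi}\exp(-c2^i)$ converges, which completes the proof.

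### 8.2. Proof of the upper bound in Theorem 1.

If $d=2$ or $\alpha<1/2$, then $r_W\ge\min(1,r_S)$ and (4.2) suffices. So assume $d\ge3$ and $\alpha\ge1/2$.

*Study of the dimension.* The upper face of a plate meets at most $C(H/h)^{d-1}$ cubes of the grid of mesh $h$. Modulo $U_h$, a retained candidate therefore adds at most

$$k^d+C(H/h)^{d-1}\le Cw^{-1}\big(\tau^{-d}+\tau^{-1}(H/h)^{d-1}\big)$$

dimensions. Here we used $w\ge1$ and $\tau w\le1$. By Proposition 1 and $h\le H\le\tau$,

$$\mathbb E\dim\hat V\le C\big(h^{-d}+K\tau^{-d}\big).$$

Since $d\ge3$, we have $H^{-d}\le K\tau^{-d}$. Therefore

$$\epsilon^4\,\mathbb E\dim\hat V\le C\big(\epsilon^{2r_S}+t^2\big). \tag{8.2}$$

*Study of the bias.* Fix $m\ge1$ and the column over $Q$, and write $w=w(Q,P_m)$.

Suppose first that $(Q,P_m)$ is retained. Above the plate, replace $g_m$ by its approximation in $U_h$. This costs at most $CH^{d-1}h^{2\alpha}$ in squared norm. Below the plate, $g_m1_{G_m}$ vanishes. Inside the plate, replace $g_m1_{G_m}$ by its averages on the boxes.

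By Property 2(i), the edge meets at most $Ck^{d-1}$ boxes, whose total volume is at most $CH^{d-1+\beta}/k$. Every box has diameter at most $CH/k$. On a box that does not meet the edge, the squared oscillation is thus at most $C(H/k)^{2\min(\alpha,1)}\le C/k$. The plate costs at most

$$CH^{d-1+\beta}/k\le CH^{d-1}\,t\,w .$$

Suppose next that $(Q,P_m)$ is not retained, so that $w>1/\tau$. Approximate $g_m1_{G_m}$ by zero on the column. Choose a constant $q\ge1$ with $\tau^q\le t$. The cost is at most $CH^{d-1}\le CH^{d-1}tw^q$.

We add the approximations of $g_0$ and of the $M$ edge terms, and obtain

$$\operatorname{dist}(f,\hat V)^2\le C\Big(h^{2\alpha}+\frac tK\sum_{Q,m}w(Q,P_m)^q\Big).$$

By Minkowski's inequality and Proposition 1, $\mathbb E\operatorname{dist}(f,\hat V)^4\le C(\epsilon^{2r_S}+t^2)$. Now apply (4.1) conditionally on $Y^{(1)}$ and use (8.2). The risk is at most $C(\epsilon^2+\epsilon^{2r_S}+\epsilon^{2r_*})$.

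### 8.3. Proof of the upper bound in Theorem 2.

In view of (4.2), it suffices to show that $\hat\theta^C$ has risk at most $C(\epsilon^2+t^2|\log\epsilon|^4)$, with $t$ as in Section 4.3. That choice of $t$ gives

$$t^{-d/(2\alpha)}\le t^2\epsilon^{-4},\qquad1\le t^{-\kappa}\le t\epsilon^{-2}. \tag{8.3}$$

Let $\Gamma^*$ be a chain with $|G_{m,k}\triangle G_m|\le u_k$. The set $G_{m,k}\triangle G_{m,k-1}$ has volume at most $3u_k$. The space $U^{(k)}$ approximates $g_m$ with squared uniform error at most $Ct/u_k$. Telescoping gives

$$b^*:=\operatorname{dist}(f,V_{k^*}(\Gamma^*))\le C(k^*+1)\sqrt t .$$

For $V=V_{k^*}(\Gamma)$, write $b=\operatorname{dist}(f,V)$. Then

$$S_V-\theta-2\epsilon\langle f,W\rangle=-b^2-2\epsilon\langle f-\Pi_Vf,W\rangle+\epsilon^2\big(\|\Pi_VW\|^2-\dim V\big).$$

Let $Z$ be the maximum over $\Gamma$ of $|\langle f-\Pi_Vf,W\rangle|/b$, with $0/0=0$. Let $\Xi$ be the maximum of $|\|\Pi_VW\|^2-\dim V|$. Since $2\epsilon bZ\le b^2+\epsilon^2Z^2$,

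$$|\hat\theta^C-\theta-2\epsilon\langle f,W\rangle|\le2b^{*2}+\epsilon^2Z^2+\epsilon^2\Xi .$$

There are at most $\exp(Ct^{-\kappa})$ chains, so $(\mathbb EZ^4)^{1/2}\le Ct^{-\kappa}$.

To bound $\Xi$, decompose $V$ into the orthogonal increments $V_k\ominus V_{k-1}$, with $V_{-1}=\{0\}$. The $k$th increment has dimension at most $D_k=C(u_k/t)^{d/(2\alpha)}$. As $\Gamma$ varies, it takes at most $e^{L_k}$ values, where $L_k=Cu_k^{-\kappa}$.

We use $\mathbb P(|\chi^2_D-D|\ge2\sqrt{Dx}+2x)\le2e^{-x}$ (Laurent and Massart (2000), Lemma 1). With a union bound, it yields

$$(\mathbb E\,\Xi^2)^{1/2}\le C\sum_k\big(\sqrt{D_kL_k}+L_k\big).$$

The sequence $D_kL_k$ is geometric, so it is largest at $k=0$ or at $k=k^*$. By (8.3), $(\mathbb E\,\Xi^2)^{1/2}\le C(k^*+1)t\epsilon^{-2}$. This proves the bound.

## 9. Proofs of the lower bounds.

We use the method of two fuzzy hypotheses (Tsybakov (2009), Section 2.7.4). Suppose that two priors on the class give mixtures with bounded chi-square divergence. Suppose also that the prior means of the target differ by $\Delta$, and that its prior variances are $o(\Delta^2)$. Then the minimax risk is at least $c\Delta^2$.

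### 9.1. The classical terms.

Take $\gamma_m=3/4$ and $g_m=1$ for $m\ge1$. Comparing $g_0=0$ with $g_0=\epsilon$ gives the bound $c\epsilon^2$.

Next compare $g_0=0$ with a sum of disjoint smooth bumps that fill $\{y<1/2\}$. The bumps have width $h\asymp\epsilon^{4/(4\alpha+d)}$, height $ch^\alpha$ and independent random signs. The second moment of the likelihood ratio is at most $\exp(C\epsilon^{-4}h^{4\alpha+d})$, and $\theta$ increases by a quantity of order $h^{2\alpha}$. This gives the bound $c\epsilon^{2r_S}$.

Both bounds hold on $\mathcal C_M^+(R)$, and hence on $\mathcal C_M(R)$.

### 9.2. Proof of the lower bound in Theorem 3.

*The priors.* Cut $[0,1]^{d-1}$ into $K=H^{1-d}$ cubes of side $H\asymp\epsilon^{2/(\beta+d-1)}$. Put $\delta=cH^\beta$ and $\tau=K^{-1/(d+2)}$. Let $\phi\ge0$ be smooth, radial, nonzero and supported in the ball of radius $1/4$. On the cube $Q$, with $\zeta=(z-z_Q)/H$, let

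$$\gamma_\pm(z)=\tfrac12+\delta\,\phi(\zeta)\big(b+\langle u,\zeta\rangle\pm w\big).$$

The vector $v=(b,u)\in\mathbb R^d$ has a fixed smooth density $\pi$ with compact support. Independently of $v$, the variable $w$ has law $\nu_0$ or $\nu_1$, according to the hypothesis. Different cubes are independent. For small $c$, the edges satisfy the assumptions of the theorem.

Let $\ell=d+3$. Since $|w|$ is not a polynomial, there are two finitely supported probability measures on $[-1,1]$ that have the same moments of order less than $\ell$ and different first absolute moments. Let $\nu_0,\nu_1$ be their images under multiplication by $\tau$, and put $\nu=\nu_1-\nu_0$. By Taylor's formula,

$$\Big|\int F\,d\nu\Big|\le C\tau^\ell\sup_{|w|\le\tau}|F^{(\ell)}(w)|. \tag{9.1}$$

We have $D=2\delta K^{-1}(\int\phi)\sum_Q|w_Q|$. Its two means differ by $\Delta\asymp\delta\tau\asymp\epsilon^{r_*}$, and its variances are $O(\Delta^2/K)$. The mixtures are products over the columns. It remains to prove that the chi-square divergence in one column is $O(\tau^{d+2})=O(1/K)$.

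*One column.* Let $F_v$ be $\epsilon^{-1}$ times the indicator of $\{y>\frac12+\delta\phi(\zeta)(b+\langle u,\zeta\rangle)\}$ in the column. Then $\|F_v-F_{v'}\|^2=N(v-v')$, where

$$N(b,u)=\lambda\int\phi(\zeta)\,|b+\langle u,\zeta\rangle|\,d\zeta,\qquad\lambda=\delta H^{d-1}\epsilon^{-2}\asymp1 .$$

The function $N$ is homogeneous of degree one, and it is smooth away from the origin. Indeed, for $u\ne0$ it equals $\lambda|u|\Phi(b/|u|)$, where $\Phi$ is the convolution of $|\cdot|$ with the smooth one-dimensional marginal of $\phi$. Near a point $(b,0)$ with $b\ne0$, it is linear.

Let $e=(1,0,\dots,0)$. The normalized pair of observations has mean $\mu=(F_{v+we},F_{v-we})$. Let $\bar\mu$ be the average of $\mu$ under $\pi\otimes\nu_0$. Let $L_0,L_1$ be the densities of the two mixtures with respect to the Gaussian law with mean $\bar\mu$.

Jensen's inequality gives $L_0\ge\exp(-\frac12\mathbb E\|\mu-\bar\mu\|^2)\ge c$. The divergence is therefore at most $C$ times

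$$\|L_1-L_0\|^2=\iint\mathcal K(w,w')\,\nu(dw)\,\nu(dw'),\qquad\mathcal K(w,w')=\mathbb E_{v,v'}\,e^{\langle\mu-\bar\mu,\,\mu'-\bar\mu\rangle}.$$

Put $S(\xi,s)=\frac12[N(\xi+se)+N(\xi-se)]$ and $B(v,w)=\frac12\|\mu-\bar\mu\|^2$. By polarization,

$$\langle\mu-\bar\mu,\mu'-\bar\mu\rangle=B(v,w)+B(v',w')-S(v-v',w-w').$$

Up to an additive constant, $B(v,w)$ is the average of $S(v-v'',w-w'')$ over $(v'',w'')\sim\pi\otimes\nu_0$. Since $\pi$ is smooth, so is $B$. Hence

$$\mathcal K(w,w')=\int e^{-S(\xi,w-w')}\,\Lambda(\xi,w,w')\,d\xi .$$

Here $\Lambda$ is smooth, with bounded support in $\xi$. Its derivatives are bounded uniformly in $\epsilon$ for $|w|,|w'|\le1$.

Fix $w'$ and write $e^{-S}=1-S+\Theta(S)$, where $\Theta(s)=e^{-s}-1+s$. We integrate three contributions against $\nu(dw)$.

1. The integral of $(1-S)\Lambda$ has bounded derivatives in $w$. To see this, translate $\xi$ separately in each of the two terms of $S$. By (9.1), it contributes $O(\tau^\ell)$.

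2. On $|\xi|\le4\tau$ we have $\Theta(S)=O(\tau^2)$. This region contributes $O(\tau^{d+2})$.

3. On $|\xi|>4\tau$, homogeneity gives $|\partial_w^kS|\le C|\xi|^{1-k}$ for $0\le k\le\ell$. As $\Theta(0)=\Theta'(0)=0$, the chain rule gives $|\partial_w^\ell(\Theta(S)\Lambda)|\le C|\xi|^{2-\ell}$. By (9.1), this region contributes at most
$$C\tau^\ell\int_{|\xi|>4\tau}|\xi|^{2-\ell}\,d\xi=O(\tau^{d+2}).$$

The divergence in one column is thus $O(\tau^{d+2})$, as required.

### 9.3. End of the proofs of Theorems 1 and 3.

The sum of the two observations in Theorem 3 is an observation of $f=1_{G_+}+1_{G_-}\in\mathcal C_2^+(R)$, at noise level $\sqrt2\,\epsilon$. Moreover

$$D=2\int f-\theta(f),$$

and $\int f$ is estimable with risk $2\epsilon^2$. The upper bound of Theorem 1, used with $\alpha=d$, gives the upper bound of Theorem 3.

Conversely, adding $(M-2)1\{y>3/4\}$ to $f$ gives an element of $\mathcal C_M^+(R)$ and changes $\theta$ by a known constant. Section 9.2 then yields

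$$\mathcal R_{\sqrt2\epsilon}(\mathcal C_M^+(R))\ge c\epsilon^{2r_*}-C\epsilon^2 .$$

Together with Section 9.1, this proves the lower bound of Theorem 1.

### 9.4. Proof of the lower bound in Theorem 2.

Let $\bar r=\max(r_W,r_D)$ and fix $\eta>0$. By Section 9.1, it suffices to prove the bound $c_\eta\epsilon^{2(\bar r+\eta)}$. We hide a thin sheet along a random surface. Constants may now depend on $\eta$.

*The profile.* Let $k=M_d-2$, which is even and satisfies $4k>d-2$. For $0\le i\le k+1$, put $c_i=(-1)^i\binom{k+1}i$ and $y_i=i-(k+1)/2$. The function $\Psi(y)=\sum_ic_i1\{y>y_i\}$ has compact support, and

$$|\hat\Psi(\xi)|=\frac{|2\sin(\xi/2)|^{k+1}}{|\xi|}.$$

Its autocorrelation $\varrho$ therefore satisfies

$$\int|\hat\varrho(\xi)|^2\,|\xi|^{1-d}\,d\xi<\infty. \tag{9.2}$$

Since $c_{k+1-i}=-c_i$ and $y_{k+1-i}=-y_i$, we have

$$\sum_ic_i1\{y>\gamma+wy_i\}=\operatorname{sign}(w)\,\Psi\Big(\frac{y-\gamma}{|w|}\Big), \tag{9.3}$$

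where the right side is zero for $w=0$.

*The prior.* Fix an integer $J\ge(d-1)(\bar r+\eta)/(\beta\eta)$. Let $B$ be a multiple of $4$ of order $\epsilon^{-(\bar r+\eta)/(\beta J)}$. Put $H_j=B^{-j}$, $h=H_J$ and $t=h^\beta$. Then $t\asymp\epsilon^{\bar r+\eta}$ and $B^{d-1}\le C\epsilon^{-\eta}$.

The cell of level $0$ is $[0,1]^{d-1}$. The children of a cell of level $j<J$ are the cubes of side $H_{j+1}$ that tile the concentric cube of side $H_j/2$. For a cell $Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, is supported inside $Q$, and equals one on this concentric cube. Define

$$\gamma=\frac12+c\sum_{j<J}\ \sum_{Q\text{ of level }j}H_j^\beta\chi_Q\Big(b_Q+\Big\langle u_Q,\frac{z-z_Q}{H_j}\Big\rangle\Big),\qquad w=ct\sum_{q\text{ of level }J}s_q\chi_q .$$

The vectors $(b_Q,u_Q)$ are uniform on $[-1,1]^d$, the $s_q$ are random signs, and all are independent.

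Let $f$ be $a$ times the function (9.3). For small constants $a$ and $c$, we have $f\in\mathcal C_M(R)$. We can write

$$f=a\sum_qs_q\psi_q,\qquad\psi_q=\Psi\Big(\frac{y-\gamma}{\omega_q}\Big),\qquad\omega_q=ct\chi_q .$$

The value of $\theta(f)$ is nonrandom and of order $t$. We compare this prior with $f=0$.

Let primes denote an independent copy. The second moment of the likelihood ratio is

$$\mathbb E\,e^{\epsilon^{-2}\langle f,f'\rangle}\le\mathbb E\exp\sum_qX_q,\qquad X_q=\tfrac12a^4\epsilon^{-4}\langle\psi_q,\psi_q'\rangle^2,$$

and

$$\langle\psi_q,\psi_q'\rangle=\int_q\omega_q\,\varrho\Big(\frac{\gamma-\gamma'}{\omega_q}\Big)\,dz .$$

*Conditional means.* Let $Q$ be the ancestor of $q$ at level $j<J$. Condition on all variables except $(b_Q,u_Q)$. On $q$ we have

$$\gamma-\gamma'=b+\langle u,z\rangle+\Delta_0(z),$$

where $\Delta_0$ is fixed and $(b,u)$ has a density bounded by $CH_j^{d-1-\beta d}$. Plancherel's formula, first in $b$ and then in $u$, gives

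$$\begin{aligned}\iint\Big(\int_q\omega_q\,\varrho\Big(\frac{b+\langle u,z\rangle+\Delta_0}{\omega_q}\Big)dz\Big)^2db\,du&=(2\pi)^{d-2}\iint\omega_q^4\,|\hat\varrho(\omega_q\xi)|^2|\xi|^{1-d}\,dz\,d\xi\\&=(2\pi)^{d-2}\int_q\omega_q^{d+2}\,dz\int|\hat\varrho(\xi)|^2|\xi|^{1-d}\,d\xi .\end{aligned}$$

By (9.2), this is at most $Ct^{d+2}h^{d-1}$, whatever $\Delta_0$ is.

Put $X_Q=\sum_{q\subset Q}X_q$. Let $\mathcal F_j$ be generated by the coefficients of both surfaces at levels less than $j$. For a cell $Q$ of level $j<J$, we obtain

$$\mathbb E[X_Q\mid\mathcal F_j]\le Cm_j,\qquad m_j=\epsilon^{-4}t^{d+2}H_j^{2(d-1)-\beta d}. \tag{9.4}$$

This also holds for $j=J$, because $|\langle\psi_q,\psi_q'\rangle|\le Cth^{d-1}$.

The inequality $\bar r\ge r_W$ gives $m_0\le C\epsilon^{2\eta}$. The inequality $\bar r\ge r_D$ gives $m_J\le C\epsilon^{2\eta}$. The sequence $m_j$ is geometric, so $m_j\le C\epsilon^{2\eta}$ for all $j$.

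*Exponential moments.* We show by downward induction that, for a cell $Q$ of level $j$,

$$\mathbb E[e^{X_Q}\mid\mathcal F_j]\le1+2^{J-j+1}\,\mathbb E[X_Q\mid\mathcal F_j]. \tag{9.5}$$

For $j=J$, this follows from $e^x\le1+2x$ on $[0,1]$. For $j<J$, the variables attached to the children of $Q$ are independent given $\mathcal F_{j+1}$. The induction hypothesis gives

$$\mathbb E[e^{X_Q}\mid\mathcal F_{j+1}]\le\exp\big(2^{J-j}\,\mathbb E[X_Q\mid\mathcal F_{j+1}]\big).$$

By (9.4), the exponent is at most $CB^{d-1}\epsilon^{2\eta}\le1$. Use $e^x\le1+2x$ again and condition on $\mathcal F_j$ to obtain (9.5).

At level $0$, (9.4) and (9.5) show that the chi-square divergence tends to zero. The minimax risk is therefore at least $ct^2$, which completes the proof.
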